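# The Price of a Fixed Exploratory Bonus in RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

An exploratory bonus is a term added to the preference loss so that a policy explores without estimating its own uncertainty. Many bonuses have been proposed, but it is not known how much a better choice can gain. We determine the best regret of a bonus that is fixed before any data arrive, under KL regularization. If the bonus is an arbitrary function of the policy and the reference model, the answer is $\Theta(\sqrt{T\log|\Pi|})$ over $T$ rounds and a policy class $\Pi$, apart from a lower-order term. The lower bound holds with one prompt and under any adaptive weighting, on problems where polylogarithmic regret is possible. The ordinary logarithmic bonus attains it, with no dimension factor in the leading term. If the bonus may also use the features of a low-dimensional log-linear class, the best regret of optimistic selection is $\tilde\Theta(\min\{|\mathcal X|,\sqrt T\})$, where $|\mathcal X|$ is the number of prompts. The first branch is attained by a new bonus based on a matrix square root.

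## 1 Introduction

Exploratory bonuses are attractive for reinforcement learning from human feedback (RLHF) because they change only one term of the training loss. XPO, VPO and SELM use versions of $-\mathbb E_{\pi_{\rm ref}}\log\pi$, for which the known regret guarantees have order $\sqrt T$ (Xie et al., 2024; Cen et al., 2024; Zhang et al., 2024).

Li, Oh and Li (2025) greatly enlarged this design space. They state an optimism condition in terms of the distribution of past samples, and then replace that distribution by the reference model $\pi_{\rm ref}$. The result is the General Exploratory Bonus (GEB), a family indexed by a nearly arbitrary function $u(\pi,\pi_{\rm ref})$. This freedom could be valuable, because $\sqrt T$ is not the best rate under KL regularization: methods that compute confidence widths from the data have polylogarithmic regret (Zhao et al., 2025; Wu et al., 2026). We therefore ask: *what is the least regret that any bonus chosen in advance can achieve?*

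The obstacle is that a fixed bonus is a ranking of policies. If playing one policy hides the advantage of another, the second must be ranked higher. We show in Section 3 that these requirements form cycles, so every ranking violates one of them. Section 4 gives bonuses that lose no more than the cycles force.

**Table 1.** Best regret when the dimension, parameter norm and $1/\beta$ are polylogarithmic in $T$. The last two rows also take $\log\lvert\Pi\rvert$ polylogarithmic.

| The bonus may depend on | Best regret | Source |
|---|---|---|
| $\pi$ and $\pi_{\rm ref}$, as in GEB | $\Theta(\sqrt{T\log\lvert\Pi\rvert})$ | Theorems 3.1, 4.2 |
| also the policy class (optimistic rules) | $\tilde\Theta(\min\{\lvert\mathcal X\rvert,\sqrt T\})$ | Theorems 3.2, 4.2, 4.4 |
| also the collected data | $\mathrm{polylog}\,T$ | prior work |

Our contributions are:

1. We prove a regret lower bound for every function of $\pi$ and $\pi_{\rm ref}$ used as a bonus, under every weighting.
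2. We match it with the logarithmic bonus, removing the dimension from the leading term of earlier guarantees.
3. We construct a fixed bonus with polylogarithmic regret per prompt, and show that optimistic rules cannot avoid paying for each prompt.

## 2 Preliminaries

**Iterative online RLHF.** Prompts and responses come from finite sets, and $\rho$ is the distribution on the prompt set $\mathcal X$. Fix $T\ge2$, $\beta\in(0,1]$ and a finite class $\Pi$ containing the optimal policy $\pi^*$. All policies have full support. Write
$$\Delta_\pi(x,y,y')=\beta\log\frac{\pi(y|x)}{\pi_{\rm ref}(y|x)}-\beta\log\frac{\pi(y'|x)}{\pi_{\rm ref}(y'|x)},$$
and assume $|\Delta_\pi|\le R$ for all $\pi\in\Pi$. Constants $c,C$ depend only on $R$. Our lower bounds use $R=2$.

We use the sampling protocol of Xie et al. (2024). In round $t$, the learner picks $\pi_t\in\Pi$ and draws $x_t\sim\rho$, $y_t\sim\pi_t(\cdot|x_t)$ and $y_t'\sim\pi_{\rm ref}(\cdot|x_t)$. It observes $o_t\in\{\pm1\}$, which equals $1$ with probability $\sigma(\Delta_{\pi^*}(x_t,y_t,y_t'))$, where $\sigma$ is the sigmoid. The DPO loss (Rafailov et al., 2023) and the regret in the KL-regularized objective are
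$$L_t(\pi)=-\sum_{i<t}\log\sigma\big(o_i\Delta_\pi(x_i,y_i,y_i')\big),\qquad \mathrm{Reg}=\sum_{t\le T}\beta\,\mathrm{KL}(\pi_t\|\pi^*).$$
Divergences are averaged over $\rho$, and $\mathrm{KL}_x$ denotes the divergence at prompt $x$.

**Complexity of a policy class.** Fix $\delta\in(0,1/4]$ and put $\gamma=\log(4T|\Pi|/\delta)$. Let $\mathcal E(\pi;\nu)$ be the mean of $(\Delta_\pi-\Delta_{\pi^*})^2$ over $x\sim\rho$, $y\sim\nu$ and $y'\sim\pi_{\rm ref}$. We use the eluder-type coefficient
$$d=\max_{\pi^*,\pi_1,\dots,\pi_T\in\Pi}\ \sum_{t\le T}\frac{\mathcal E(\pi_t;\pi_t)}{\gamma+\sum_{i<t}\mathcal E(\pi_t;\pi_i)}.$$

A class is *log-linear* if its members have the form $\pi_\theta\propto\pi_{\rm ref}\exp(\langle\theta,\phi\rangle/\beta)$, where $\phi(x,y)\in\mathbb R^D$, $\|\phi\|\le1$, $\|\theta\|\le S$ and $S\ge1$. We take $\phi(x,\cdot)$ to have mean zero under $\pi_{\rm ref}(\cdot|x)$. For these classes $d\le CD\log(1+16S^2T)$ (Appendix C.1).

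## 3 Fixed Bonuses and Their Limits

We first define the methods under study (Section 3.1). We then prove lower bounds for bonuses that ignore the policy class (Section 3.2) and for bonuses tailored to it (Section 3.3).

### 3.1 Fixed Bonuses

**Definition 3.1 (Fixed bonus).** A *fixed bonus* is a real function $B(\pi)$ chosen before any data arrive. It may depend on $\pi_{\rm ref},\rho,\beta,T$ and $|\Pi|$. It is *generic* if it does not otherwise depend on $\Pi$. If $B(\pi)=\mathbb E_{x\sim\rho,y\sim\pi_{\rm ref}}\psi(\pi,x,y)$, its *sample version* averages $\psi(\pi,x_i,y_i')$ over past rounds.

Every GEB bonus $\beta\,\mathbb E_{\pi_{\rm ref}}[uf'(u)-f(u)]$ is generic, whatever $u$ and $f$ are. The definition requires no smoothness and no optimism condition.

**Definition 3.2 (Selection rules).**

- A *bonus rule* never picks $\pi$ in round $t$ if some $\pi'\in\Pi$ has $L_t(\pi')<L_t(\pi)$ and $B(\pi')\ge B(\pi)$.
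- An *optimistic rule* maximizes $B$ over sets $\mathcal C_t\subseteq\Pi$ computed from the data. For every $\pi^*\in\Pi$, with probability at least $3/4$ all these sets must contain $\pi^*$.

The usual update $\arg\min_\pi[L_t(\pi)-\kappa_tB(\pi)]$ is a bonus rule for any weights $\kappa_t\ge0$, including data-dependent ones. Our upper bounds use
$$\pi_t\in\arg\max\big\{B(\pi):\pi\in\Pi,\ L_t(\pi)\le\min\nolimits_{\Pi}L_t+\gamma\big\},\tag{1}$$
with ties broken toward smaller loss. This is a bonus rule, and by Lemma 4.1 it is also optimistic.

### 3.2 Square-Root Regret for Every Generic Bonus

**Theorem 3.1 (Lower bound for generic bonuses).** *There are absolute constants $c,C>0$ with the following property. Let $\beta\le1/(10\log T)$, and let $m$ be an integer with $C\log T\le m\le c\beta^2T$. For every generic bonus or its sample version, there is a one-prompt instance with $|\Pi|=2^m+1$ and $d=O(\log T)$ on which every bonus rule has*
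$$\mathrm{Reg}\ge c\sqrt{mT}$$
*with probability at least $3/4$. The rewards of this class lie in a linear space of dimension $m+2$.*

The proof is in Appendix B.1. When $m$ and $1/\beta$ have order $\log T$, the instance is a linear problem of logarithmic dimension, on which confidence-width methods have polylogarithmic regret. The condition on $\beta$ is needed up to a constant, since bonus-free DPO has polylogarithmic regret times $e^{O(1/\beta)}$ on such problems (Wu et al., 2025).

> **Intuitive understanding.** Give $n$ responses the rewards $0,1/n,\dots,1-1/n$. Form a second model by resetting the best reward to $0$ and raising the others by $1/n$. Suppose the first model is true and the second is played. The reset response is then almost never sampled. The remaining error takes $n^2$ rounds to detect, and each round costs $1/n$. The bonus should therefore rank the first model above the second. But $n$ repetitions of this operation return to the starting model, so some pair is ranked wrongly. The proof adds many perturbed copies of the wrong model, so that label noise cannot rescue the learner.

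### 3.3 Extension to Bonuses Tailored to the Class

A bonus that knows $\Pi$ only has to rank the policies in $\Pi$, and the class in Theorem 3.1 contains just one step of the cycle. With many prompts, however, a whole cycle fits inside a low-dimensional class.

**Theorem 3.2 (Lower bound for tailored bonuses).** *Let $T\ge4$, $P\ge5$ and $\beta\le1/(100\log^2T)$. There is a log-linear class with at most $P$ prompts, $|\Pi|\le2\sqrt T$, $D=O(\log^3T)$ and $S=O(\sqrt{\log T})$ that has the following property. For every fixed bonus with a unique maximizer on $\Pi$ and every optimistic rule, some $\pi^*\in\Pi$ gives*
$$\mathrm{Reg}\ge c\min\{P,\sqrt T\}$$
*with probability at least $1/2$.*

Here the class is chosen before the bonus. A fixed tie-breaking order can be absorbed into $B$ to make its maximizer unique. The proof is in Appendix B.2.

## 4 Fixed Bonuses with Optimal Regret

Both upper bounds start from a standard likelihood estimate, proved in Appendix C.1. Write $\mathcal E_t=\mathcal E(\pi_t;\pi_t)$ and $g_t=\beta\,\mathrm{KL}(\pi_t\|\pi^*)$.

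**Lemma 4.1.** *Under rule (1), with probability at least $1-\delta/2$, the policy $\pi^*$ is feasible in every round,*
$$\sum_{i<t}\mathcal E(\pi_t;\pi_i)\le C\gamma\ \text{ for all }t,\qquad\text{and}\qquad\sum_{t\le T}\mathcal E_t\le Cd\gamma .$$

**The logarithmic bonus is optimal among generic bonuses.** Let $B_{\log}(\pi)=\beta\,\mathrm{KL}(\pi_{\rm ref}\|\pi)$. Up to constants, this is the bonus of XPO and the GEB with $u=1-\log\pi$.

**Theorem 4.2.** *Run rule (1) with $B_{\log}$ or its sample version. With probability at least $1-\delta$,*
$$\mathrm{Reg}\le C\sqrt{T\gamma}+\frac{C\gamma(d+\log T)\log T}{\beta}.$$

*Proof.* Work on the event of Lemma 4.1. Let $h_t(x,y)$ be the mean of $\Delta_{\pi_t}-\Delta_{\pi^*}$ over $y'\sim\pi_{\rm ref}$. Expanding the definitions gives
$$g_t=\mathbb E_{\pi_t}h_t+B_{\log}(\pi^*)-B_{\log}(\pi_t).$$
For the exact bonus, the last difference is at most zero because $\pi^*$ is feasible. For the sample version, note that $|\beta\log(\pi/\pi_{\rm ref})|\le R$. Hoeffding's inequality then bounds the difference by $C\sqrt{\gamma/(t-1)}$ for all $t\ge2$, with probability at least $1-\delta/2$.

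For $t\ge2$, let $\bar\pi_t$ and $\bar g_t$ be the averages of $\pi_i$ and $g_i$ over $i<t$. Jensen's inequality and Lemma 4.1 give
$$\mathbb E_{\bar\pi_t}h_t^2\le a_t:=\frac{C\gamma}{t-1},\qquad \mathbb E_{\pi_t}h_t^2\le\mathcal E_t.$$

Let $H^2(\pi,\nu)=\mathbb E_x\sum_y(\sqrt\pi-\sqrt\nu)^2$. It is convex and at most $\mathrm{KL}(\pi\|\nu)$. The triangle inequality through $\pi^*$ therefore gives $H^2(\pi_t,\bar\pi_t)\le2(g_t+\bar g_t)/\beta$. By Cauchy–Schwarz,
$$\mathbb E_{\pi_t}h_t\le\mathbb E_{\bar\pi_t}h_t+H(\pi_t,\bar\pi_t)\sqrt{2(\mathcal E_t+a_t)}\le\sqrt{a_t}+2\sqrt{(g_t+\bar g_t)(\mathcal E_t+a_t)/\beta}.$$
Sum over $t$, using $g_1\le2R$ and $\sum_t\bar g_t\le(1+\log T)\mathrm{Reg}$. Another application of Cauchy–Schwarz gives
$$\mathrm{Reg}\le C\sqrt{T\gamma}+C\sqrt{\mathrm{Reg}\cdot\gamma(d+\log T)\log T/\beta}.$$
Solving for $\mathrm{Reg}$ proves the theorem. $\square$

The first term dominates once $T\ge\gamma(d+\log T)^2\log^2T/\beta^2$. For constant $\delta$, it then matches Theorem 3.1 up to a constant factor. For log-linear classes with $\log|\Pi|=\tilde O(D)$, the bound is $\tilde O(\sqrt{DT}+D^2/\beta)$. The earlier guarantee for this bonus, used as a penalty, is $\tilde O(D\sqrt T)$.

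**A square-root bonus gives polylogarithmic regret per prompt.** The logarithmic bonus is slow because it rewards a hidden improvement of size $g$ in proportion to $g$, while estimation error moves it by $t^{-1/2}$. A faster bonus should reward that improvement by $\sqrt g$. For a log-linear class, put $\Sigma_\pi(x)=\mathbb E_{y\sim\pi(\cdot|x)}\phi\phi^\top$ and define
$$B_x(\pi)=\operatorname{tr}\big(\Sigma_\pi(x)^{1/2}\big)+2\sqrt D\,\mathrm{KL}_x(\pi_{\rm ref}\|\pi),\qquad B_{\rm root}(\pi)=\sum_x\sqrt{\rho(x)}\,B_x(\pi).$$

**Lemma 4.3.** *Let $\pi=\pi_\theta$ and $\pi^*=\pi_{\theta^*}$, and put $\varepsilon_x^2=\beta^{-2}\,\mathbb E_{y\sim\pi(\cdot|x)}\langle\theta^*-\theta,\phi\rangle^2$. Then*
$$B_x(\pi^*)-B_x(\pi)\ge\frac{\beta}{2S}\sqrt{\mathrm{KL}_x(\pi\|\pi^*)}-5\sqrt D\,\varepsilon_x.$$

Thus a suboptimal policy can outrank $\pi^*$ only if its own samples expose its error.

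**Theorem 4.4.** *For a log-linear class, rule (1) with $B_{\rm root}$ satisfies, with probability at least $1-\delta$,*
$$\mathrm{Reg}\le C\,|\mathcal X|\,\frac{S^2D^2\gamma\log(1+16S^2T)}{\beta^3}.$$

Both proofs are in Appendix C.2. When $D,S,1/\beta$ and $\gamma$ are polylogarithmic, the better of $B_{\log}$ and $B_{\rm root}$ has regret $\tilde O(\min\{|\mathcal X|,\sqrt T\})$. This matches Theorem 3.2.

> **Takeaways.** (1) No choice of $u$ in GEB, and no tuning of its weight, improves on the worst-case rate of the logarithmic bonus. (2) A fixed bonus can be much faster if it uses the model's features. (3) Under optimistic rules, that gain disappears once there are about $\sqrt T$ prompts.

## 5 Conclusion

We have determined the regret cost of fixing an exploratory bonus in advance, both for generic bonuses and for tailored bonuses used optimistically.

The results concern reverse-KL regularization with a bounded reward range, and we make no claim of computational efficiency. Bonuses evaluated on the learner's own responses, including the rejected-only implementation of GEB, depend on the data and are not covered. Neither are methods that update $\pi_{\rm ref}$. Whether Theorem 3.2 extends to all bonus rules remains open.

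## A Related Works

**Exploratory bonuses.** Biasing a likelihood toward high-value models goes back to Kumar and Becker (1982). With $B_{\log}$, rule (1) is global optimism in the style of Jin et al. (2021). Xie et al. (2024) bound the regret of the penalized version by $\tilde O(\sqrt{\mathrm{SEC}\cdot T\log|\Pi|})$. Their coefficient SEC squares a mean error, whereas $d$ uses a mean squared error. Their result therefore also covers some classes with large $d$.

**Lower bounds.** Li, Oh and Li (2025) show that the uncentered value bonus fails their optimism condition. The closest regret lower bounds are those of Li and Yan (2025). They concern particular bonuses and exploit either on-policy comparisons or a large reward range. Theorem 3.1 applies to all generic bonuses at constant reward range. Lattimore and Szepesvári (2017) give a different limitation of optimism, concerning the asymptotic constant in linear bandits.

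**Fast rates.** Zhao et al. (2025) and Ji et al. (2026) obtain polylogarithmic regret from reward feedback, and Wu et al. (2026) from preferences. Their optimistic algorithms compute uncertainty from the data. The bonus in Theorem 4.4 uses no data, and its bound avoids the factor $e^{O(1/\beta)}$ in the greedy guarantee of Wu et al. (2025).

**Borrowed ideas.** Cycles as obstacles to a ranking are basic to revealed preference theory (Richter, 1966), and our sawtooth resembles the endlessly rising scale of Shepard (1964). Appendix B.2 uses binary merging (Bentley and Saxe, 1980) and nearly orthogonal features, as in Du et al. (2020). The functional $\operatorname{tr}\Sigma^{1/2}$ belongs to the family of design criteria associated with Kiefer (1974). It is a matrix analogue of the regularizer used by Zimmert and Seldin (2021). Lemma 4.1 follows the usual Hellinger analysis of likelihoods (Zhang, 2006).

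## B Proofs of the Lower Bounds

Both proofs use the fact that Bernoulli laws with logits $v,v'$ have KL divergence at most $(v-v')^2/8$.

### B.1 Generic Bonuses

**Lemma B.1.** *There is an absolute $c_0\in(0,1/20]$ with the following property. Let $N\ge1$ and $N\zeta^2\le c_0^2$. If adapted variables $X_1,\dots,X_N$ satisfy $\zeta/5\le|X_i|\le2\zeta$ and $|\mathbb E[X_i\mid\text{past}]|\le2\zeta^2$, then*
$$\Pr\Big(\sum_iX_i\ge c_0\zeta\sqrt N\Big)\ge c_0.$$

*Proof.* Let $M$ be the martingale part of the sum. Since $\zeta\le1/20$, its increments are bounded by $3\zeta$ and have conditional variance at least $\zeta^2/50$. Hence $\mathbb EM^2\ge N\zeta^2/50$, and Azuma's inequality gives $\mathbb EM^4\le CN^2\zeta^4$. By Hölder's inequality,
$$\mathbb EM_+=\tfrac12\mathbb E|M|\ge\frac{(\mathbb EM^2)^{3/2}}{2(\mathbb EM^4)^{1/2}}\ge c\zeta\sqrt N.$$
The Paley–Zygmund inequality gives $\Pr(M\ge c'\zeta\sqrt N)\ge c'$ for an absolute $c'>0$. The drift has magnitude at most $2N\zeta^2\le2c_0\zeta\sqrt N$. Take $c_0=\min\{c'/3,1/20\}$. $\square$

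**Proof of Theorem 3.1.** Set
$$c_1=c_0(1-e^{-c_0/2}),\qquad \zeta=\frac{c_0}2\sqrt{m/T},\qquad n=\Big\lceil\frac{32}{c_1\zeta}\Big\rceil,\qquad\eta=\frac1n.$$
Then $\eta\le\zeta$, and $\eta$ has order $\sqrt{m/T}$. With suitable constants, the hypotheses force $T$ to be large, so we may assume $n\le T$.

*Step 1: a cyclic family.* The responses are $y_0$ and all triples $(a,j,s)\in\mathbb Z_n\times[m]\times\{\pm1\}$. The reference gives $y_0$ probability $1-T^{-2}$ and is uniform on the rest. For $k\in\mathbb Z_n$ and $z\in\{\pm1\}^m$, define
$$r_{k,z}(y_0)=0,\qquad r_{k,z}(a,j,s)=\eta\big((a+k)\bmod n\big)+\zeta sz_j,\qquad\pi_{k,z}\propto\pi_{\rm ref}\,e^{r_{k,z}/\beta}.$$
These policies all give $y_0$ the same probability $p_0$. Conditionally on $y\ne y_0$, the index $j$ is uniform and $a$ is independent of $(j,s)$. The level $l=(a+k)\bmod n$ has law $q_l\propto e^{l\eta/\beta}$. Since $e^{-1/(2\beta)}\le T^{-5}$,
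$$p_0\le nT^2e^{-1/(2\beta)}\le T^{-2},\qquad q_0\le T^{-5},\qquad q_{n-1}=\frac{1-e^{-\eta/\beta}}{1-e^{-1/\beta}}\le\frac{2\eta}\beta.$$

*Step 2: the class.* Choose $(k,z)$ to minimize $B(\pi_{k,z})$ over the whole family. For a sample version, minimize $\psi(\pi_{k,z},x,y_0)$ instead. Let $\pi^*=\pi_{k,z}$, and let $\Pi$ consist of $\pi^*$ and the $2^m$ *decoys* $\pi_{k+1,z'}$. Every decoy has bonus at least that of $\pi^*$. The rewards lie in the span of two sawtooth functions and $m$ sign functions.

Let $a^*$ be the index with level $n-1$ under $\pi^*$. Under a decoy it has level $0$, while every other level is raised by one. Keeping only the marginal of $a$ gives
$$\beta\,\mathrm{KL}(\pi_{k+1,z'}\|\pi^*)\ge(1-p_0)(\eta-q_0)\ge\eta/2.\tag{2}$$

Call a round *ordinary* if $y_t'=y_0$ and $y_t=(a,j,s)$ with $a\ne a^*$. A round fails to be ordinary with probability at most $3T^{-2}$ under a decoy, and at most $2T^{-2}+2\eta/\beta$ under $\pi^*$.

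To bound $d$, take any member of $\Pi$ as the truth. Every decoy $\pi$ has $\mathcal E(\pi;\pi)\le9\zeta^2+48T^{-2}$, so decoys contribute $O(1)$ to the sum defining $d$. The one remaining policy has a fixed error $w\le16$, and contributes at most $\sum_{i=0}^{T-1}w/(\gamma+iw)=O(\log T)$.

*Step 3: an auxiliary run.* Run the same rule, but draw each pair conditionally on the round being ordinary. In this run a sample version equals $\psi(\pi,x,y_0)$. The sampled indices $J_1,\dots,J_T\in[m]$ are independent and uniform, so we may draw them in advance.

Fix a number $t\ge1$ of completed rounds. Let $v_i=r_{k,z}(y_i)$, let $s_i$ be the sign in $y_i$, and put
$$W_i=\log\frac{\sigma(o_i(v_i+\eta))}{\sigma(o_iv_i)},\qquad X_i=\log\frac{\sigma(o_i(v_i+\eta-2\zeta s_iz_{J_i}))}{\sigma(o_i(v_i+\eta))}.$$
Optimizing each coordinate of $z'$ separately gives
$$L_{t+1}(\pi^*)-\min_{z'}L_{t+1}(\pi_{k+1,z'})=\sum_{i\le t}W_i+G,\qquad G=\sum_{j=1}^m\Big(\sum_{i\le t:\,J_i=j}X_i\Big)_+.\tag{3}$$
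All arguments of $\sigma$ lie in $[-2,2]$, where the derivative of $\log\sigma$ lies in $[1/10,1]$. Hence $|W_i|\le\eta$ and $\zeta/5\le|X_i|\le2\zeta$. Condition on the past and on all the indices. By the Bernoulli bound, the mean of $W_i$ is at least $-\eta^2/8$, and the mean of $X_i$ has magnitude at most $2\zeta^2$.

*Step 4: some decoy usually fits better than the truth.* Let $\tau=\min\{t,m\}$ and $\lambda=\zeta^{-1}\sqrt{\tau/t}$. Let $N_j$ count the occurrences of $j$ among $J_1,\dots,J_t$.

The conditional law of $X_i$ is determined by $(\pi_i,J_i)$, so it belongs to a finite set $\mathcal P$. Define
$$f_0(w)=e^{-\lambda w_+},\qquad f_N(w)=\max_{\nu\in\mathcal P}\mathbb E_{X\sim\nu}f_{N-1}(w+X).$$
Given the indices, form the product over $j$ of $f_N(w)$, where $N$ is the number of visits to $j$ remaining through round $t$ and $w$ is its current partial sum. Each round changes only one factor, so this product is a supermartingale. Therefore
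$$\mathbb E[e^{-\lambda G}\mid J_1,\dots,J_T]\le\prod_jf_{N_j}(0).$$

Always $f_N(0)\le1$. If $t/(2m)\le N\le2T/m$, then $N\ge t/(2\tau)$ and $N\zeta^2\le c_0^2$. Applying Lemma B.1 to the strategy that attains the maxima gives $f_N(0)\le1-c_1$.

Let $\mathcal A$ be the event that no index occurs more than $2T/m$ times in all $T$ rounds. Chernoff's bound gives $\Pr(\mathcal A^c)\le me^{-T/(3m)}\le1/T$. Paley–Zygmund gives $\Pr(N_j\ge t/(2m))\ge\tau/(8m)$.

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). In particular, $\mathbb E\prod_jh(N_j)\le\prod_j\mathbb Eh(N_j)$ for nonnegative nonincreasing $h$. Thus
$$\mathbb E[e^{-\lambda G}\mathbf 1_{\mathcal A}]\le\mathbb E\prod_j\big(1-c_1\mathbf 1\{N_j\ge t/(2m)\}\big)\le e^{-c_1\tau/8}.$$
Markov's inequality now yields
$$\Pr\Big(\mathcal A\text{ and }G\le\frac{c_1}{16}\zeta\sqrt{t\tau}\Big)\le e^{-c_1\tau/16}.$$

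By the Azuma–Hoeffding inequality and $\eta\le\sqrt{\tau/t}$, with probability at least $1-e^{-\tau}$,
$$\sum_{i\le t}W_i\ge-\frac{t\eta^2}8-\eta\sqrt{2t\tau}\ge-2\eta\sqrt{t\tau}\ge-\frac{c_1}{16}\zeta\sqrt{t\tau}.$$
So (3) is positive except with probability $1/T+2e^{-c_1\tau/16}$. When it is positive, a bonus rule cannot pick $\pi^*$ in round $t+1$.

*Step 5: return to the real run.* Sum these probabilities over $t$, using $m\ge(16/c_1)\log T$. The expected number of plays of $\pi^*$ in the auxiliary run is at most an absolute constant $C_1$.

Couple the two runs until the first real round that is not ordinary. By Step 2, they separate with probability at most $3/T+2C_1\eta/\beta$. This is at most $1/8$ when the constant in $m\le c\beta^2T$ is small enough. The auxiliary run plays $\pi^*$ more than $T/2$ times with probability at most $2C_1/T\le1/8$. By (2), $\mathrm{Reg}\ge T\eta/4$ with probability at least $3/4$. $\square$

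### B.2 Tailored Bonuses

**Proof of Theorem 3.2.** Let $n=2^L$ be the largest power of two with $2n+1\le P$ and $n\le\sqrt T$. Then $1\le L\le\log T$ and $n\ge\min\{P,\sqrt T\}/5$.

*Step 1: prompts and responses.* Take two complete binary trees, numbered $0$ and $1$, each with leaves $1,\dots,n$. Every leaf is a prompt of probability $n/(8T)$. One further prompt takes the remaining probability and has all rewards zero.

The responses at a leaf are $y_0$ and its $L+1$ ancestors, counting the leaf itself. Before normalization, the reference gives weight $1$ to $y_0$ and weight $e^{-1/(4\beta)}$ to each node. The reward of $y_0$ is zero, and a node has the same reward at all leaves below it.

*Step 2: the cycle.* Let $A_k$ be the set of maximal nodes whose leaves all lie in $\{1,\dots,k\}$, with $A_0=\emptyset$. In state $(i,k)\in\{0,1\}\times[n]$, prescribe the following rewards:

- each node of $A_k\cup A_{k-1}$ in tree $i$ has reward $\frac12+\frac{\text{height}}{2L}$;
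- the root of tree $1-i$ has reward $1-k/n$.

All other nodes will have rewards in $[-1/8,1/8]$. The successor of $(i,k)$ is $(i,k+1)$ if $k<n$, and $(1-i,1)$ if $k=n$. Thus one tree fills up while the other fades.

*Step 3: linear features.* Each state prescribes at most $p=2L+3$ rewards. Give the nodes unit vectors $\phi_v$ whose pairwise inner products have magnitude at most $1/(16p)$. By Hoeffding's inequality, normalized random sign vectors achieve this with positive probability in dimension $O(p^2\log n)=O(\log^3T)$. Give $y_0$ the zero vector.

Let $\Gamma$ be the Gram matrix of the prescribed nodes and $r$ the vector of their rewards. Since $\|\Gamma-I\|_{\infty\to\infty}\le1/16$, the vector $w=\Gamma^{-1}r$ has $\|w\|_\infty\le2$. Then $\theta=\sum_vw_v\phi_v$ realizes the prescribed rewards and gives every other node a reward of magnitude at most $1/8$. Also $\|\theta\|^2=w^\top r\le2p$.

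Centering and halving the features, and doubling $\theta$, gives the normalization of Section 2. Let $\Pi$ consist of the policies of the $2n$ states.

*Step 4: each state hides its successor.* Fix a state $(i,k)$ with policy $\pi$, and let $\pi^+$ be the successor's policy. Call the following responses *visible*:

- $y_0$ and all responses at the extra prompt;
- the nodes of $A_k$ in tree $i$;
- the root of tree $1-i$, if $k<n$.

The two states agree on all visible rewards except that of one root, which changes by $1/n$.

Under $\pi$, a node of $A_{k-1}\setminus A_k$ has an ancestor in $A_k$ whose reward is larger by at least $1/(2L)$. Every other invisible node has reward at most $1/8$, hence weight at most $e^{-1/(8\beta)}$ relative to $y_0$. A draw from $\pi$ or $\pi_{\rm ref}$ is therefore invisible with probability at most $(L+2)e^{-1/(8L\beta)}\le1/(16T)$.

Consider playing $\pi$ for $T$ rounds, and change the truth from $\pi$ to $\pi^+$ in two stages. Changing the label laws on visible pairs costs KL divergence at most
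$$T\cdot\frac{n^2}{4T}\cdot\frac1{8n^2}=\frac1{32},$$
hence total variation at most $1/8$ by Pinsker's inequality. Changing the other label laws costs at most the probability of any invisible draw, which is at most $1/8$. The two experiments are thus within total variation $1/4$.

The successor fills one new leaf $x$. At that prompt, $\pi(y_0|x)\ge1/2$ and $\pi^+(y_0|x)\le e^{-1/(4\beta)}$. Consequently
$$\beta\,\mathrm{KL}(\pi\|\pi^+)\ge\frac n{8T}\Big(\frac18-\beta\log2\Big)\ge\frac n{128T}.$$

*Step 5: the top-ranked state.* Let $\pi$ be the unique maximizer of $B$. If $\pi$ is the truth, an optimistic rule plays it in every round with probability at least $3/4$. Under either truth, the probability of this event can be computed by feeding the rule the data of the experiment in Step 4. It is therefore at least $1/2$ when the truth is $\pi^+$. On this event, $\mathrm{Reg}\ge n/128$. $\square$

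## C Proofs of the Upper Bounds

### C.1 Likelihood and Dimension Estimates

**Proof of Lemma 4.1.** Bernoulli laws with logits $v,v'\in[-R,R]$ have Hellinger affinity at most $1-c(v-v')^2$. For each $\pi\in\Pi$, both
$$e^{L_t(\pi^*)-L_t(\pi)}\qquad\text{and}\qquad\exp\Big(\tfrac12\big(L_t(\pi^*)-L_t(\pi)\big)+c\sum_{i<t}\mathcal E(\pi;\pi_i)\Big)$$
are therefore nonnegative supermartingales starting at $1$. By Ville's inequality and a union bound, all of them stay below $e^\gamma$ with probability at least $1-\delta/2$.

The first bound makes $\pi^*$ feasible. Since $L_t(\pi_t)\le L_t(\pi^*)+\gamma$, the second gives $c\sum_{i<t}\mathcal E(\pi_t;\pi_i)\le3\gamma/2$. The definition of $d$ then gives $\sum_t\mathcal E_t\le Cd\gamma$. $\square$

**Log-linear classes.** Here $\mathcal E(\pi_t;\pi_i)=v_t^\top M_iv_t$, where $\|v_t\|\le2S$, $M_i\succeq0$ and $\operatorname{tr}M_i\le4$. Put $\Lambda_t=I/(4S^2)+\sum_{i<t}M_i$. Since $\gamma\ge1$, the $t$-th term in the definition of $d$ is at most
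$$\min\{4R^2,\operatorname{tr}(\Lambda_t^{-1}M_t)\}\le C\log\frac{\det\Lambda_{t+1}}{\det\Lambda_t}.$$
Telescoping gives $d\le CD\log(1+16S^2T)$.

### C.2 The Square-Root Bonus

**Proof of Lemma 4.3.** Drop the prompt from the notation. For a nonnegative measure $\nu$ on responses, let $M_\nu$ be the matrix with rows $\sqrt{\nu(y)}\,\phi(y)^\top$, and let $\Phi(\nu)=\|M_\nu\|_*$ be its nuclear norm. For a policy, $\Phi(\nu)=\operatorname{tr}\Sigma_\nu^{1/2}\le\sqrt D$. Put
$$v=\theta^*-\theta,\qquad\xi=\langle v,\phi\rangle/\beta,\qquad\mu=\pi e^\xi,\qquad b=\log\mathbb E_\pi e^\xi,\qquad K=\mathrm{KL}(\pi\|\pi^*).$$
Then $\mu=e^b\pi^*$ and $K=b-\mathbb E_\pi\xi$. Hence $b\ge-\varepsilon$ and $K\le b+\varepsilon$. Because the features are centered, $\mathrm{KL}(\pi_{\rm ref}\|\pi^*)-\mathrm{KL}(\pi_{\rm ref}\|\pi)=b$. The quantity to bound is therefore
$$F=\Phi(\pi^*)-\Phi(\pi)+2\sqrt D\,b.$$

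If $b>1$, then $F\ge b\ge\sqrt{b+\varepsilon}-\varepsilon\ge\sqrt K-\varepsilon$, which suffices.

Suppose $b\le1$. We have $\Phi(\mu)=e^{b/2}\Phi(\pi^*)\le\Phi(\pi^*)+\sqrt D\,b_+$ and $2b\ge b_+-2\varepsilon$. Thus
$$F\ge\Phi(\mu)-\Phi(\pi)-2\sqrt D\,\varepsilon.\tag{4}$$

Let $U=\{y:\xi(y)>1\}$. Since $e^w-1-w\le w^2$ for $w\le1$,
$$K\le\mathbb E_\pi[e^\xi-1-\xi]\le\varepsilon^2+\mu(U).\tag{5}$$
Write $M_\mu=A+A'$, where $A'$ keeps the rows in $U$ and $A$ keeps the others. Outside $U$ we have $|e^{\xi/2}-1|\le|\xi|$, and on $U$ we have $1\le|\xi|$. Therefore $\|M_\pi-A\|_F\le\varepsilon$, and so $\|M_\pi-A\|_*\le\sqrt D\,\varepsilon$.

We claim that
$$\Phi(\mu)\ge\Phi(\pi)+\frac\beta{2S}\sqrt{\mu(U)}-2\sqrt D\,\varepsilon.\tag{6}$$
If $U$ is empty, this follows from the last estimate. Otherwise $\beta<\|v\|\le2S$. Let $Q$ be the orthogonal projection onto $v$. The nuclear norm of a block matrix is at least the sum of the nuclear norms of its diagonal blocks, so
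$$\Phi(\mu)\ge\|A(I-Q)\|_*+\|A'Q\|_*.$$
The second term equals $\|A'v\|/\|v\|$, which is at least $\beta\sqrt{\mu(U)}/(2S)$. The first term is at least $\Phi(\pi)-\|M_\pi Q\|_*-\sqrt D\,\varepsilon$, and $\|M_\pi Q\|_*=\beta\varepsilon/\|v\|\le\varepsilon$. This proves (6).

By (5), $\sqrt{\mu(U)}\ge\sqrt K-\varepsilon$. Substituting this into (6) and then (4) proves the lemma. $\square$

**Proof of Theorem 4.4.** On the event of Lemma 4.1, $B_{\rm root}(\pi_t)\ge B_{\rm root}(\pi^*)$. Apply Lemma 4.3 with $\pi=\pi_t$ at every prompt. Centering and Jensen's inequality give $\beta^2\sum_x\rho(x)\varepsilon_x^2\le\mathcal E_t$. Subadditivity of the square root and Cauchy–Schwarz then give
$$0\ge\sum_x\sqrt{\rho(x)}\,\big(B_x(\pi^*)-B_x(\pi_t)\big)\ge\frac\beta{2S}\sqrt{\frac{g_t}\beta}-\frac{5\sqrt{D|\mathcal X|\,\mathcal E_t}}\beta.$$
Hence $g_t\le100S^2D|\mathcal X|\,\mathcal E_t/\beta^3$. Summing over $t$, and using $\sum_t\mathcal E_t\le Cd\gamma$ with the bound on $d$ from Appendix C.1, proves the theorem. $\square$
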